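# Arcs and Medians: One pigeonhole is enough for RoPE periodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Position Embedding (RoPE) turns each channel of a query or key at its own frequency, so attention logits nearly repeat as the distance between tokens grows. The main theorem of WavePrune (Du et al., 2026) quantifies this for symmetric random queries and keys. It gives infinitely many approximate periods, each valid with probability at least 1/4, and bounds the first one in terms of the dominant channels. Its proof takes five lemmas. We prove the full theorem, with the same constants, in two short steps that quote no other result: one pigeonhole count on circular arcs, and two comparisons with a median. The argument also shows that the periods have positive lower density, and it works under a weaker symmetry assumption.

## 1 Introduction

Rotary Position Embedding (RoPE) (Su et al., 2024) supplies a Transformer with positional information by rotating its queries and keys. For a fixed query and key, the attention logit is a sum of sinusoids in the lag between them. When the sinusoids return close to their starting phases together, a large logit reappears at a larger lag. Du et al. (2026) call these repetitions *"ghost" sub-diagonals* and design WavePrune to remove them.

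They support this picture with two results. Their Theorem 1 treats constant queries and keys. Their main theorem, Theorem 2, allows random queries and keys and bounds the first repetition. Its proof passes through two metrics on the space of phases, a covering problem, an iteration over shrinking tolerances, and four lemmas on symmetric distributions. *How much of this does the theorem need?*

In this paper, we show that **one pigeonhole count and two medians are enough**.

**Our Contributions.** We give a self-contained proof of Theorem 2 (Section 3.3). It keeps the plan of Du et al., handling the mean vectors first and the randomness second, and simplifies both parts.

- **Arcs.** The "sensitivity" of a channel is the circumference of the circle on which its complex contribution moves. The period bound is then just a count of arcs, and the same count yields infinitely many periods.
- **Medians.** The gap between two logits is linear in the query and linear in the pair of keys. Revealing these one after the other gives probability $\frac12\cdot\frac12$. This replaces all four probabilistic lemmas.
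- **By-products.** If $M$ is their bound on the first period, the $r$-th period is at most $rM$. We also show that $1/4$ cannot be increased (Appendix B).

## 2 Preliminaries

**Channels as complex numbers.** Fix an even head dimension $d_h$ and arbitrary real frequencies $f_c$, for $c=0,\dots,d_h/2-1$. For $x\in\mathbb R^{d_h}$, write $x^{(c)}:=x_{2c+1}+\sqrt{-1}\,x_{2c+2}$. At position $i$, RoPE multiplies this channel by $u_c^{\,i}$, where $u_c:=e^{\sqrt{-1}f_c}$.

**Logits and scores.** The planar inner product of $a,b\in\mathbb C$ is $\operatorname{Re}(a\bar b)$. So the logit between query $q_i$ and key $k_j$, for $1\le j\le i$, is

$$
L_{i,j}=F_{i-j}(q_i,k_j),\qquad F_n(x,y):=\frac1{\sqrt{d_h}}\operatorname{Re}\sum_c u_c^{\,n}\,x^{(c)}\,\overline{y^{(c)}}. \tag{1}
$$

Each $F_n$ is a real bilinear form. The attention scores are $A_{i,j}:=e^{L_{i,j}}/\sum_{j'\le i}e^{L_{i,j'}}$.

## 3 RoPE and Attention Periodicity

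We keep the numbering of Du et al. (2026). Their first result concerns constant inputs, and Appendix A proves it in a few lines.

**Theorem 1 (Infinitely Many Ghost Sub-Diagonals).** *Let every query equal $q$ and every key equal $k$, and put $L^\star:=\sup_{i\ge j\ge1}L_{i,j}$. For each $\tau>0$, infinitely many lags $\Delta\ge0$ satisfy $L_{i,i-\Delta}\ge L^\star-\tau$ for all $i>\Delta$.*

### 3.1 Assumptions and Definitions

A random vector $Z$ is *symmetric about* $a$ if $Z-a$ and $a-Z$ have the same law.

**Assumption 1 (Symmetric Queries and Keys).** *The queries $q_i$ are i.i.d. and symmetric about their mean $q$. The keys $k_i$ are i.i.d. and symmetric about their mean $k$. The two sequences are independent.*

Du et al. leave the last sentence implicit and use it when they apply their Lemma 5. The theorem is false without it (Appendix B).

**Definition (Sensitivity and Sparsity).** *Fix $\tau>0$. The sensitivities $t=(t_c)$ and their $\tau$-truncation sparsity are*

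$$
t_c:=\frac{2\pi\,|q^{(c)}|\,|k^{(c)}|}{\sqrt{d_h}},\qquad \sigma:=\min\{\|v\|_0:\ v\in\mathbb R^{d_h/2},\ \|v-t\|_1\le\tau\}.
$$

Let $T$ index the $\sigma$ largest sensitivities, with ties broken arbitrarily. A best approximation to $t$ with $\sigma$ nonzero entries keeps exactly these, so

$$
\sum_{c\notin T}t_c\le\tau. \tag{2}
$$

By minimality of $\sigma$, we have $t_c>0$ for $c\in T$.

### 3.2 Main Theorem

**Theorem 2 (Periodicity of Attention Logits).** *Let Assumption 1 hold and let $\tau>0$. Call an integer $P\ge1$ a period if*

$$
\Pr\big(L_{i,i-\Delta}-L_{i,i-\Delta-P}\le2\tau\big)\ge\frac14\qquad\text{for all }\Delta\ge0\text{ and }i>\Delta+P. \tag{3}
$$

*Then there are infinitely many periods, and the smallest satisfies*

$$
P_{\min}\le M:=\prod_{c\in T}\left\lceil\frac{\sigma t_c}{\tau}\right\rceil,
$$

*where an empty product is $1$. In fact, for every integer $r\ge1$, at least $r$ periods lie in $\{1,\dots,rM\}$.*

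The last sentence is our addition, and it implies the rest. The asymptotic form stated by Du et al. also follows. If all $t_c\le C$, $\sigma\le S$ and $\tau\le1$, each factor of $M$ is at most $(1+SC)/\tau$, so $P_{\min}=\mathcal O(\tau^{-S})$.

**Corollary 1 (Upper Bound on Attention Scores).** *For $0<\epsilon<\frac12$, take $\tau=\frac12\ln\frac{1-\epsilon}{\epsilon}$ in Theorem 2. Then $\Pr(A_{i,i-\Delta}\le1-\epsilon)\ge\frac14$ for all $\Delta\ge0$ and $i>\Delta+P_{\min}$.*

Indeed, on the event in (3), keeping two terms of the softmax denominator gives $A_{i,i-\Delta}\le1/(1+e^{-2\tau})=1-\epsilon$.

### 3.3 Proof of Theorem 2

**Proof sketch.** Step 1 finds $r$ shifts that barely change the logits of the mean vectors. Step 2 shows that each such shift is a period.

#### Step 1: One Pigeonhole

By (1),

$$
F_n(q,k)=\operatorname{Re}\sum_c z_c(n),\qquad z_c(n):=\frac{u_c^{\,n}\,q^{(c)}\overline{k^{(c)}}}{\sqrt{d_h}}.
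$$

The point $z_c(n)$ moves on a circle of circumference $t_c$. For each $c\in T$, cut this circle into $\lceil\sigma t_c/\tau\rceil$ half-open arcs of length at most $\tau/\sigma$. Label each lag $n$ by the list of arcs containing $z_c(n)$, $c\in T$. There are at most $M$ labels, so among $0,1,\dots,rM$ some lags $n_0<\dots<n_r$ share a label.

Let $P$ be any of the $r$ numbers $n_1-n_0,\dots,n_r-n_0$. Since $|u_c|=1$, the chord length $|z_c(n)-z_c(n+P)|$ does not depend on $n$. Taking $n=n_0$ shows that it is at most $\tau/\sigma$ for each of the $\sigma$ channels in $T$. For any other channel it is at most the circumference $t_c$. By (2), for every $\Delta\ge0$,

$$
F_\Delta(q,k)-F_{\Delta+P}(q,k)\ \le\ \sum_c|z_c(\Delta)-z_c(\Delta+P)|\ \le\ \tau+\tau. \tag{4}
$$

#### Step 2: Two Medians

Fix such a $P$, a lag $\Delta\ge0$ and a position $i>\Delta+P$. Put $Y:=(k_{i-\Delta},k_{i-\Delta-P})$. This pair is independent of $q_i$. Its entries are independent and symmetric about $k$, so it is symmetric about $y:=(k,k)$. The logit gap in (3) is $B(q_i,Y)$, where $B$ is the bilinear form

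$$
B\big(x,(y_1,y_2)\big):=F_\Delta(x,y_1)-F_{\Delta+P}(x,y_2).
$$

A real random variable that is symmetric about $0$ has median $0$, so it is nonpositive with probability at least $\frac12$. We apply this twice in the chain

$$
B(q_i,Y)\ \overset{\text{(a)}}{\le}\ B(q_i,y)\ \overset{\text{(b)}}{\le}\ B(q,y)\ \overset{(4)}{\le}\ 2\tau .
$$

Event (b) says that the symmetric variable $B(q_i-q,y)$ is nonpositive. It depends only on $q_i$ and has probability at least $\frac12$. Given any value of $q_i$, the variable $B(q_i,Y-y)$ is also symmetric about $0$, so (a) has conditional probability at least $\frac12$. The whole chain therefore holds with probability at least $\frac14$.

Thus all $r$ numbers from Step 1 are periods, and they lie in $\{1,\dots,rM\}$. $\blacksquare$

### 3.4 Analysis: What the Proof Removes

**Comparison with the original proof.** The split into dominant and negligible channels is due to Du et al., and our arcs correspond to the cells of their final grid. Table 1 lists the parts of their argument that are no longer needed.

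*Table 1: The two proofs of Theorem 2.*

| Task | Du et al. (2026), Appendix B | Section 3.3 |
|---|---|---|
| Compare two logits | Polar coordinates, a wrapping map, a Lipschitz bound, two metrics | A chord is no longer than its arc |
| Bound the first period | A covering number, an isometry to a box, a grid-size problem, pigeonhole | One pigeonhole count |
| Get infinitely many periods | A case split and an iteration over tolerances | The same count |
| Handle randomness | Symmetry of differences and of linear images, then a cover by four reflected events (Lemmas 2–5) | One chain of inequalities |

**Remark (Weaker Assumptions).** Step 2 uses only two properties. First, $q_i$ is independent of $Y$. Second, every linear function of $q_i-q$, and every linear function of $Y-y$, is nonpositive with probability at least $\frac12$. The second property is *halfspace symmetry* (Zuo and Serfling, 2000), which is weaker than symmetry. So Theorem 2 needs neither moments, nor identical distributions, nor independence among the keys. For example, the keys may form any Gaussian process with constant mean $k$ that is independent of the queries.

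## 4 Related Work

**Periodicity in Rotary Position Embeddings.** The closest work is Du et al. (2026), to whom Theorems 1 and 2 and Corollary 1 are due. Theirs is the only earlier proof of Theorem 2 that we know. The complex form (1) appears already in Su et al. (2024). Barbero et al. (2025) use the density of an irrational rotation to study a single channel, and Yang et al. (2026) derive the spacing of repeated diagonals from one dominant channel. Zilberman and Rosset (2026) compute long-range moments of the logit by equidistribution. Li et al. (2026) prove recurrence of rounded rotations for algebraic frequencies using compact groups. Our argument needs no equidistribution and no condition on the frequencies.

**Simultaneous Approximation.** The principle behind Step 1 is the box argument of Dirichlet (1842). Taking the most populated box is a standard way to bound the size of a Bohr set from below (see Tao and Vu, 2006, Chapter 4, for such bounds). We carry out the count directly on the channel contributions, so no approximation theorem has to be quoted or converted into a bound on logits.

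**Random Bilinear Forms.** Revealing one block of variables at a time is a familiar device for multilinear forms, for instance in Littlewood–Offord theory (Jin et al., 2025). Step 2 applies it to medians, in place of the four-reflection argument of Du et al.

## 5 Conclusion and Future Work

The periodicity theorem behind WavePrune follows from counting arcs and comparing with a median twice. The proof keeps every constant and shows that the periods have lower density at least $1/M$. Two limitations of the theorem remain:

- **Specific frequency schedules.** The bound $M$ ignores the frequencies, and it may be far from the truth for a given schedule.
- **Dependent queries and keys.** Independence cannot simply be dropped. It would be useful to know which forms of dependence found in trained models preserve the conclusion.

## Appendix A: A Direct Proof of Theorem 1

Theorem 1 asks for no bound, so even the arcs can be dropped in favor of the classical recurrence argument for rotations.

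**Proof.** Here $L_{i,i-\Delta}=F_\Delta(q,k)$, which is bounded in $\Delta$. Choose $\Delta_0$ with $F_{\Delta_0}(q,k)>L^\star-\tau$. The bounded sequence of vectors $(u_c^{\,n})_c$ converges along some $n_1<n_2<\cdots$. Then $P_a:=n_{2a}-n_a\ge a$, and for every $c$,

$$
|u_c^{P_a}-1|=|u_c^{n_{2a}}-u_c^{n_a}|\to0\qquad(a\to\infty).
$$

Hence $F_{\Delta_0+P_a}(q,k)\to F_{\Delta_0}(q,k)$, and the lags $\Delta_0+P_a$ qualify for all large $a$. $\blacksquare$

## Appendix B: Limits of Theorem 2

Nothing in this appendix is used in the proofs above.

**The constant 1/4 cannot be increased.** Take $d_h=4$ and $f_0=f_1=\pi$, so that $F_n(x,y)=(-1)^nx^\top y/2$. With standard basis vectors $e_1,e_3$, let

$$
q_i=e_1+\varepsilon_ie_3,\qquad k_j=3\tau e_3+\xi_j(e_1-e_3),
$$

where the uniform signs $\varepsilon_i$ and the variables $\xi_j\sim\mathcal N(0,\lambda^2)$ are all independent. The two means occupy different channels, so $t=0$ and $M=1$.

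For $P=1$ and $\Delta=0$, the gap is $q_i^\top(k_i+k_{i-1})/2$. It equals $3\tau$ if $\varepsilon_i=1$, and $\xi_i+\xi_{i-1}-3\tau$ otherwise. The probability in (3) is therefore $\frac12\Pr(\xi_i+\xi_{i-1}\le5\tau)$, which tends to $\frac14$ as $\lambda\to\infty$. With any larger constant in (3), the bound $P_{\min}\le M$ would fail.

**Independence of queries and keys cannot be omitted.** Take $d_h=2$, let the keys be i.i.d. uniform on the circle of radius $\rho$ about the origin, and set $q_i=k_i$. For $\Delta=0$ and every $P\ge1$, the gap has the law of $\rho^2(1-\cos U)/\sqrt2$, with $U$ uniform on $[0,2\pi)$. For large $\rho$, it is at most $2\tau$ with probability below $\frac14$. So no period exists.

**Simultaneous approximation cannot be avoided.** Take $m$ distinct frequencies in $(0,\pi)$, and constant queries and keys with $z_c(0)=1$ for all $c$. Theorem 2 gives $1\le P\le\lceil2\pi m/\tau\rceil^m$ such that

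$$
h(\Delta):=2\tau-\operatorname{Re}\sum_c(1-u_c^P)\,u_c^{\Delta}\ \ge\ 0\qquad\text{for all }\Delta\ge0.
$$

The long-run average of $h(\Delta)$ is $2\tau$, and that of $h(\Delta)u_c^{-\Delta}$ is $(u_c^P-1)/2$. Since $h\ge0$, we get $|u_c^P-1|\le4\tau$ for every $c$. Up to constants depending on $m$, this is Dirichlet's simultaneous approximation theorem for these frequencies. Any proof of Theorem 2 must therefore prove or quote a result of that strength, as Step 1 does with its single count.
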